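# HARD ATTENTION AVERAGES IN log log n LAYERS: A TIGHT COST–ACCURACY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One softmax layer computes the mean of $n$ numbers, while single-head hard attention needs $\lceil\log_2 n\rceil$ layers to compute it exactly. We ask how this price depends on the accuracy, and determine it up to constant factors for every error $0\le\epsilon\le 1/2$. At fixed error, $\Theta(\log\log n)$ layers are necessary and sufficient. At inverse-polynomial error the answer is $\Theta(\log n/\log\log n)$. The cost, measured as depth times squared width, reaches that of exact computation only at error $n^{-\Theta(\log n)}$. Our constructions have one head, constant width, and no feedforward sublayers or padding. The matching cost bounds hold at every width and head count. As a consequence, every fixed bidirectional softmax model that uses its context takes $\Theta(\log\log n)$ single-head hard-attention layers to approximate to small fixed error.

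## 1 INTRODUCTION

A hard-attention head returns the value at one position, so averaging is a basic test of what it loses against softmax. *Five Invariants Govern Attention Expressivity* (Anonymous, 2027) explains the loss through the piecewise degree. On each piece of the input space, the output of $L$ single-head layers depends on at most $2^L$ positions. That paper proves that the least depth for the exact mean is $\lceil\log_2 n\rceil$. Its argument gives nothing at positive error, and its Remark D.14 leaves open whether depth $o(\log n)$ suffices at a fixed error.

We ask for the whole curve: what does each level of accuracy cost? The answer has three terms, each with its own cause. Below, $n$ is the length, $\epsilon$ is the error, $m=\min\{n,2/\epsilon\}$, and logarithms have base two.

- **Consensus.** A worst-case input can mislead some of the local estimates of the mean. Finding an accurate one costs $\log\log n$.
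- **Counting.** Resolving the mean to one part in $m$ costs $\log m/\log\log m$.
- **Digits.** One selection extracts about $\log n$ bits of a real number. Very high accuracy therefore costs $\log(1/\epsilon)/\log n$, until exact addition becomes cheaper.

### 1.1 Our Results

The task $\mathrm{Avg}_n$ asks for the mean of $v\in[-1,1]^n$. A model of depth $L$ and width $d$ has cost $Ld^2$. Section 2 gives the definitions, including the convention on ties. With $1/0=\infty$, put

$$\Lambda(n,\epsilon)=\min\left\{\log n,\ \ \log\log n+\frac{\log m}{\log\log m}+\frac{\log(1/\epsilon)}{\log n}\right\}.$$

**Theorem 1.1 (Cost–accuracy theorem).** *Let $n\ge4$ and $0\le\epsilon\le1/2$. All implied constants are absolute.*

*(i)* Construction. *A single-head hard-attention model of width $O(1)$ and depth $O(\Lambda(n,\epsilon))$ realizes $\mathrm{Avg}_n$ to error $\epsilon$. It has a linear readout and satisfies the norm convention.*

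*(ii)* Depth. *Every extended hard-attention model with $L$ layers and $H$ heads that realizes $\mathrm{Avg}_n$ to error $\epsilon$ satisfies, whatever its width,*

$$L\log(H+1)=\Omega\left(\log\log n+\frac{\log m}{\log\log m}\right).$$

*(iii)* Cost. *Over all widths and head counts, the least cost at which hard attention realizes $\mathrm{Avg}_n$ to error $\epsilon$ is $\Theta(\Lambda(n,\epsilon))$.*

Proof in Section B.

**Table 1:** The least cost of $\mathrm{Avg}_n$, up to constant factors. In the first three rows it is also the least single-head depth at unrestricted width.

| Range of $1/\epsilon$ | Cost |
|---|---|
| $2$ to $(\log n)^{\log\log\log n}$ | $\log\log n$ |
| $(\log n)^{\log\log\log n}$ to $n$ | $\log(1/\epsilon)/\log\log(1/\epsilon)$ |
| $n$ to $n^{\log n/\log\log n}$ | $\log n/\log\log n$ |
| $n^{\log n/\log\log n}$ to $n^{\log n}$ | $\log(1/\epsilon)/\log n$ |
| $n^{\log n}$ to $\infty$ | $\log n$ |

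Three consequences follow. First, the question of Remark D.14 has a positive answer: the piecewise degree needed at fixed error is $(\log n)^{\Theta(1)}$, against $n$ at error zero. Second, approximate majority has single-head depth $\Theta(\log\log n)$ (Corollary 4.1). Third, so does every fixed softmax model that uses its context (Corollary 4.2).

### 1.2 Our Techniques

The construction separates accuracy from reliability. It first computes many sample means, chosen so that on every input at least seven eighths of them are accurate. It then finds an accurate one using only minima and maxima. This second stage does not depend on $\epsilon$, so the two costs add. Each of its rounds shortens the list of candidates and uses the freed positions as workspace for the next round. The whole computation runs at constant width, because each position stores its wiring in the digits of one coordinate and reads them by attention.

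Each term has its own lower bound. The first two come from restrictions of the input, one greedy and one random. The third comes from counting attention patterns along a line. We import three results: Hoeffding's inequality, the switching lemma, and the exact construction of Anonymous (2027).

### 1.3 Other Related Work

Hahn (2020) showed that a hard-attention model of bounded depth can be made to ignore most of its input by fixing a small fraction of it. Amiri et al. (2025) strengthened this restriction lemma. Barceló et al. (2024) used Hahn's result to show that approximate majority, although in $\mathrm{AC}^0$ (Ajtai, 1983), is beyond such models. These results exclude constant depth without determining the depth required.

The nearest quantitative results concern parallel machines. On a concurrent-write PRAM with linearly many processors, deterministic approximate counting takes time $\Theta(\log\log n)$ (Chaudhuri, 1993; Goldberg & Zwick, 1995). Exact counting of bits takes $\Theta(\log n/\log\log n)$ (Beame & Håstad, 1989; Cole & Vishkin, 1989). Both orders reappear in Table 1, and we borrow from those methods. The fixed-error lower bound does not transfer by simulation, since an attention layer scores $n^2$ pairs, and $n^2$ processors approximate a mean in constant time. A PRAM also has nonlinear local operations that an attention-only model lacks. Section C attributes the individual ingredients.

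## 2 PRELIMINARIES

### 2.1 The Hard-Attention Layer

We use the model of Anonymous (2027). An embedding sends the value $v_i$ at position $i$ to $x_i=\iota(i,v_i)\in\mathbb R^d$. A single-head layer performs

$$x_i\leftarrow x_i+W_Vx_{j(i)},\qquad j(i)\in\operatorname{argmax}_j\langle W_Qx_i,W_Kx_j\rangle .$$

A layer with $H\le d$ heads adds $H$ such terms. A *model* is an embedding, $L\ge1$ layers, and a token-wise readout. An *extended model* may also use arbitrary score functions and arbitrary token-wise maps between layers. Our constructions use the bidirectional mask. Our lower bounds allow any fixed mask under which every query sees some position.

Ties are broken by a fixed order on the positions, which may depend on the query position. This includes the usual leftmost and rightmost rules (see Remark C.1).

### 2.2 Realization and Cost

A model *realizes* a task to error $\epsilon$ if its output at the last position is within $\epsilon$ of the target on every input. Its parameters may depend on $n$ and $\epsilon$, and its cost is $Ld^2$.

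The *norm convention* asks for matrices of bounded operator norm, embedded tokens of at most polylogarithmic norm, and a readout that amplifies by at most a constant. Our lower bounds do not use it.

We use Lemma A.9(c) of Anonymous (2027) in the following form. A single-head model of width 3 and depth $\lceil\log n\rceil$, with a linear readout and within the norm convention, realizes $\mathrm{Avg}_n$ exactly.

## 3 PROGRAMS AND HISTORIES

This section gives two descriptions of hard attention, one for the construction and one for the lower bounds. In the first, positions are numbered $0,\dots,n-1$.

**Definition 3.1 (Array program).** A program acts on real arrays of length $n$. Its input arrays have entries in $[0,1]$. It is a fixed sequence of instructions of three kinds.

- *Load:* set $A$ to a fixed array with entries in $\{0,\dots,n-1\}$.
- *Combine:* set $A\leftarrow\alpha B+\alpha'B'$ for fixed reals $\alpha,\alpha'$.
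- *Select:* set $A_i\leftarrow V_{j(i)}$, where $j(i)$ maximizes $X_iY_j+Z_j$ and $A$ is not an operand.

A program must be correct however ties are resolved. Unless stated otherwise it uses $O(1)$ arrays.

The following operations take $O(1)$ instructions each. Fixed arrays of integers below $n^2$ come from two loads. With $Y_j=2j$ and $Z_j=-j^2$, a select finds the index nearest to $X_i$. This gives three operations.

- *Gather:* $A_i\leftarrow B_{f(i)}$ for a fixed map $f$. Take $X=f$ and $V=B$.
- *Lookup:* $A_i\leftarrow\varphi(B_i)$ for a fixed map $\varphi$ of $\{0,\dots,n-1\}$ to itself. Take $X=B$ and $V=\varphi$.
- *Round:* $A_i\leftarrow$ a nearest element of $\{0,\dots,b-1\}$ to $B_i$, for $b\le n$. Take $X=B$ and $V_j=\min\{j,b-1\}$.

For a fixed partition with integer labels $0\le g_i<n$, the *group maximum* gives each entry the maximum of $B$ over its part. Take $X_i=g_i$, $Y_j=2Mg_j$, $Z_j=B_j-Mg_j^2$ and $V=B$. Up to a term independent of $j$, the score is $B_j-M(g_i-g_j)^2$. Every array is bounded over all inputs, so a large fixed $M$ works. Negation gives the *group minimum*.

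A *list* of $N\le n$ numbers occupies the first $N$ entries of an array. *Halving* replaces a list by the means of its consecutive pairs, using two gathers and a combine.

**Definition 3.2 (Histories and rankings).** In an extended model, the layer-0 *history* at position $i$ is $(i,v_i)$. The layer-$\ell$ history is the tuple of the layer-$(\ell-1)$ histories at $i$ and at the $H$ positions it selects. A history determines its position and the vector there.

On inputs in $\{-1,1\}^n$ there are finitely many histories. Fix a head of layer $\ell$ and a layer-$(\ell-1)$ history at the query. Their *ranking* lists all layer-$(\ell-1)$ histories by decreasing score and then by the tie-breaking order, with those at invisible positions last. The head selects the first history in this ranking that occurs on the input.

A *subcube* is a subset of $\{-1,1\}^n$ obtained by fixing some coordinates and leaving the others free.

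## 4 CONSEQUENCES

The first corollary determines the depth for the problem of Barceló et al. (2024).

**Corollary 4.1 (Approximate majority).** *The least single-head depth at which hard attention separates bit strings with at least $2n/3$ ones from those with at most $n/3$ ones is $\Theta(\log\log n)$. This holds for constant-width models and for extended models alike.*

Proof in Section B.

For the second, a *fixed softmax model* is a bidirectional softmax transformer whose parameters do not depend on $n$. It reads tokens in $[0,1]^D$, and it may have any depth, any head count, continuous token-wise sublayers, and a continuous readout into $[-1,1]$. It *uses its context* if its output at a position is not a function of the token there alone.

**Corollary 4.2 (The price of replacing softmax).** *Fix a softmax model and $\epsilon>0$. For all large $n$, a single-head hard-attention model of width $D+O(1)$ and depth $O(\log\log n)$ agrees with it to error $\epsilon$, at every position and on every input. If the softmax model uses its context and $\epsilon$ is small enough, every single-head extended model that does so has depth $\Omega(\log\log n)$.*

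Proof in Section B.

The constant in this depth upper bound depends on the softmax model and on $\epsilon$. The upper bound also covers bounded positional encodings, which can be treated as token coordinates.

## A THE MACHINERY OF THE PROOF

This appendix states the lemmas in the order in which the main proof uses them. Their proofs are in Section B. Throughout, $n$ exceeds a large absolute constant.

### A.1 The Construction

The first lemma turns programs into models.

**Lemma A.1 (Compilation).** *Let a program have $r$ arrays, $T$ instructions and result array $W$, and let $0<\eta<1$. There is a single-head model of width $r+5$ and depth at most $2T+\lceil\log(1/\eta)/\log n\rceil$ with the following property. At each position $i$, one coordinate ends within $\eta$ of the point of $[0,1]$ nearest to $W_i$. The embedding is affine in the inputs with coordinates in $[0,1]$, and all matrices have norm at most 3.*

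The next two lemmas produce many estimates, most of them accurate.

**Lemma A.2 (Block means).** *Let $K$ be a power of two with $4\le K\le n$, and let $1\le\log(1/\eta)\le2\log^2n$. Consider a list of numbers in $[0,1]$ divided into blocks of size $K$. A program of length*

$$O\left(\log\log n+\frac{\log K}{\log\log K}+\frac{\log(1/\eta)}{\log n}\right)$$

*returns for each block a number in $[0,1]$ within $\eta$ of its mean.*

**Lemma A.3 (Samples).** *Let $0<\eta\le1/2$ and $K\ge100/\eta^3$. For every $N$ there are $N$ multisets, each of $K$ indices from $\{1,\dots,N\}$, with the following property. For every $y\in[0,1]^N$, all but at most $N/8$ of the sample means are within $\eta$ of the mean of $y$.*

The fourth finds an accurate estimate without knowing which ones are accurate.

**Lemma A.4 (Consensus).** *Let $N\le2^{-56}n$. There is a program of length $O(\log\log n)$ that maps a list of $N$ numbers in $[0,1]$ to one number. Its result lies in every interval that contains at least $7N/8$ entries of the list.*

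### A.2 The Three Obstructions

Let a model have depth $L$ and $H$ heads. The first two lemmas allow it to be extended.

**Lemma A.5 (Greedy restriction).** *If $(H+1)^L\le(\log n)^{1/5}$, the output is constant on a subcube with at most $7n/\log^2n$ fixed coordinates.*

**Lemma A.6 (Random restriction).** *Put $R=8HL$. The output is constant on a subcube with at least $nR^{-5L}-R^3$ free coordinates.*

Lemma A.6 uses Håstad's (1986) switching lemma in the form of Thapen (2022, Lemma 1). Take an ordered list of conjunctions, each of at most $k$ literals. Independently leave each variable free with probability $p<1/9$, and otherwise fix it uniformly. The *canonical tree* repeatedly queries the free variables of the first conjunction not yet falsified, until one is satisfied or none remains. Its depth is at least $s$ with probability at most $(9pk)^s$. By construction it identifies the first true conjunction.

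The last lemma uses real inputs and the linearity of the updates.

**Lemma A.7 (Pattern count).** *If a model of width $d$, not extended, has $(H+1)^L<n$ and realizes $\mathrm{Avg}_n$ to error $\epsilon$, then $\epsilon\ge n^{-8Ld^2-2}$.*

## B PROOFS

***Proof of Lemma A.1.*** Position $i$ carries the coordinates $1$, $i/n$ and $(i/n)^2$, a tape $z_i$, an output $o_i$, and one coordinate per array. An array $A$ is stored as $\theta_AA$, where the scale $\theta_A>0$ changes during the run but never depends on the input. Initially all scales are 1, and $o_i$ and the non-input arrays are 0.

Because of the constant coordinate, a layer can use any score $a(x_i)b(x_j)+b'(x_j)$ with linear forms $a,b,b'$. Multiplying $W_Q$ and $W_K$ by small positive numbers preserves the argmax and makes their norms at most 1. In particular, for a linear form $y=y(x_i)$, the score $2yj-j^2$ selects the index nearest to $y$. Taking $y=i$ makes each position select itself.

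*Combine.* Each position selects itself and adds $-\theta_AA+\theta'(\alpha B+\alpha'B')$ to the coordinate of $A$. Choose the new scale $\theta'$ so small that the coefficients on the stored operands have magnitude at most 1. Then $\|W_V\|\le3$. The same layer can clear an array.

*Select.* Clear $A$, attend with the required score, and add the stored value of $V$. The new scale of $A$ is $\theta_V$.

*Load.* Let $a^{(1)},a^{(2)},\dots$ be the arrays that the program loads, in order. The embedding sets

$$z_i=\sum_t a^{(t)}_i(4n)^{-t}.$$

When load $t$ is due, the earlier terms have been removed, so $(4n)^tz_i\in[a_i^{(t)},a_i^{(t)}+1/4]$. Clear $A$ and select the index nearest to $(4n)^tz_i$, which is $j=a_i^{(t)}$. The value map adds $j/n$ to $A$, whose scale becomes $1/n$, and subtracts $j(4n)^{-t}$ from $z_i$. Both coefficients on the coordinate $j/n$ have magnitude at most 1.

*Output.* The result is stored at a small scale, so we copy it digit by digit. At step $t=1,2,\dots$, select the index $j$ nearest to $n^t(W_i-o_i)-1/2$ and add $jn^{-t}$ to $o_i$. If $W_i\in[0,1]$, induction gives $0\le W_i-o_i\le n^{-t}$ after step $t$, however ties are resolved. If $W_i<0$, every digit is 0. If $W_i>1$, every digit is $n-1$, so $o_i=1-n^{-t}$. Stop when $n^{-t}\le\eta$. □

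***Proof of Lemma A.2.*** We halve the list to free workspace, write the remaining numbers in binary, and add them with counters that have many inputs.

Let the list have $N$ entries. Put $\beta=\lfloor(\log n)/2\rfloor$, $\tau=\lceil\log(1/\eta)/\beta\rceil$ and $b=\beta\tau$. Let $w$ be the least power of two that is at least $b+\log K$, so $w=O(\log^2n)$. Let $g$ be the least power of two that is at least $\max\{8,(\log K)^{1/4}\}$. Put $f=g^2$ and $J=w2^f$. Then $f<2^g$ and $\log J=O(\log\log n+\sqrt{\log K})$.

*Step 1: workspace.* Halve the list $\log\min\{J,K\}$ times. If $K\le J$, we are done. Otherwise $N/J$ numbers remain, in blocks of size $K'=K/J$ with the original means.

*Step 2: bits.* Gather $w$ copies of each number $y$. On every copy, repeat the following $\tau$ times: round $2^\beta y-1/2$ to a digit $a\in\{0,\dots,2^\beta-1\}$, and replace $y$ by $2^\beta y-a\in[0,1]$. The digits form an integer $y'<2^b$ such that $2^{-b}y'$ is within $2^{-b}\le\eta$ of the original number. After each rounding, all copies gather the digit of the first copy before updating, so they agree even when there is a tie.

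Copy $t\in\{0,\dots,w-1\}$ records bit $t$ of $y'$ as follows. At each repetition it loads a constant $e\in\{0,\dots,\beta\}$ that names the bit of $a$ it needs, with $e=\beta$ meaning none. It looks up that bit, or 0, at the address $(\beta+1)a+e<n$, and adds it to an accumulator.

Each block is now a table of bits with $K'$ rows and $w$ columns. Give a one in column $t$ the weight $2^t$. The total weight $S$ is the sum of the integers $y'$ in the block, and $S<2^w$.

*Step 3: counters.* The ones in a string $x\in\{0,1\}^f$ can be counted with $O(1)$ instructions and $f2^f$ entries. For each $a\in\{0,1\}^f$, gather a copy of $x$ and compare it bitwise with $a$ by a lookup. A group maximum gives $\mu_a=\mathbf 1[a\ne x]$. A second gives

$$\max_a\,(|a|-f\mu_a)=|x|,$$

where $|\cdot|$ counts ones. There are at most $wN/J$ bits in all and each needs $2^f$ entries, so all counters fit in $N$ entries and run in parallel.

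While the tables have height $h\ge f$, split each column into groups of $f$ bits and count each group. Write each count in $g$ bits by a gather and a lookup. Move bit $e$ of a count from column $t$ to column $(t+e)\bmod w$. A bit with $t+e\ge w$ is zero because $S<2^w$, so the total weight is preserved. Each column receives $gh/f=h/g$ bits, and the height remains a power of two. The number of rounds is at most $\log K/\log g=O(\log K/\log\log K)$.

*Step 4: assembly.* The height is now below $f$. Sum each column by at most $\log f$ halvings and a rescaling. For $s=0,\dots,\log w-1$, replace each consecutive pair $(c,c')$ of these sums by $c+2^{2^s}c'$. This leaves $S$. Return $S/(2^bK')$, which lies in $[0,1]$ and is within $\eta$ of the block mean.

The four steps take $O(\log J+\tau+\log K/\log g)$ instructions, as required. □

***Proof of Lemma A.3.*** Choose all indices independently and uniformly. Round the entries of $y$ down to multiples of $\eta/2$. This changes the difference between any sample mean and the full mean by at most $\eta/2$, and it leaves at most $(3/\eta)^N$ vectors to consider.

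Fix a rounded vector. By Hoeffding's (1963) inequality, one sample mean deviates by more than $\eta/2$ with probability at most

$$q=2e^{-K\eta^2/2}\le2e^{-50/\eta}<(\eta/6)^8.$$

More than $N/8$ samples deviate with probability at most $2^Nq^{N/8}<(\eta/3)^N$. By a union bound, some choice works for every rounded vector. □

***Proof of Lemma A.4.*** We build one round that shortens the list and preserves the hypothesis, and then iterate it.

Let $\rho=n/N\ge2^{56}$. Let $t=2^k$ be the largest power of two with $t^4\le\rho$, so $t\ge64$. Consider a random formula with three levels. It is a minimum of $t$ terms, each a maximum of $t^2$ terms, each a minimum of $k$ entries of the list. The $kt^3\le t^4$ entries are chosen independently and uniformly.

Fix an interval that contains at least $7N/8$ entries. Call a number *low*, *inside* or *high* according to its place relative to the interval.

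- A bottom minimum is high with probability at most $8^{-k}=t^{-3}$. It is not low with probability at least $(7/8)^k$.
- A maximum is therefore high with probability at most $1/t$. It is low with probability at most $\exp(-t^2(7/8)^k)=\exp(-3.5^k)\le e^{-2t}$.
- The whole formula is high with probability at most $t^{-t}$, and low with probability at most $te^{-2t}$.

So the formula is outside the interval with probability at most $2^{-t}$.

Take $N'=\lceil32N/t\rceil\le N$ independent formulas. More than $N'/8$ of them are outside with probability at most

$$2^{N'}2^{-tN'/8}\le2^{-tN'/16}\le4^{-N}.$$

The label of a minimum or maximum is determined by the labels of its arguments, and the list has at most $3^N$ labelings. Hence one choice of formulas works for every list and every such interval.

The formulas have at most $Nt^4\le n$ leaves in total. Gathers and three group operations evaluate them with $O(1)$ instructions. This is one round.

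If $N'>1$, then $N'\le64N/t$. Since $t>\rho^{1/4}/2$,

$$n/N'\ge\rho^{5/4}/128\ge\rho^{9/8}.$$

This ratio cannot exceed $n$, so after $O(\log\log n)$ rounds one entry remains. At most one eighth of the entries are outside the interval, so that entry is inside. □

***Proof of Lemma A.5.*** We fix coordinates until every head has few candidates. Call a layer *$k$-simple* on a subcube if the history at each position takes at most $k$ values and is a function of at most $k$ free coordinates.

Suppose a layer is $k$-simple, where $k\ge\max\{H,\log n\}$ and $t=k^5\le n$. We show that fixing at most $3n/k^2$ further coordinates makes the next layer $k^{5H+4}$-simple.

Call a history *possible* if it occurs on some input of the current subcube, and *certain* if it occurs on all of them. There are between $n$ and $nk$ possible histories, so at most $Hnk$ rankings matter. Call a ranking *settled* if one of its first $t$ possible histories is certain. It stays settled when further coordinates are fixed.

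By averaging, some possible history is among the first $t$ possible ones in at least a fraction $t/(nk)$ of the unsettled rankings. Make it certain by fixing at most $k$ coordinates. This settles those rankings. Repeat until none is unsettled. The number of repetitions is at most

$$\frac{nk}{t}\ln(Hnk)+1\le\frac{n}{k^4}\bigl(\ln(Hnk)+1\bigr)\le\frac{3n}{k^3},$$

so at most $3n/k^2$ coordinates are fixed.

Each head now selects one of the first $t$ possible histories of its ranking. The next history at a position therefore takes at most $kt^H$ values. It is determined by the current histories at that position and at no more than $kHt$ others, and so by at most $k+Hk^2t$ coordinates. Both numbers are at most $k^{5H+4}$.

Start with $k_0=\lceil\log n\rceil\ge H$, for which layer 0 is $k_0$-simple, and put $k_{\ell+1}=k_\ell^{5H+4}$. Since $(5H+4)^L\le(H+1)^{4L}\le(\log n)^{4/5}$, we have $k_L\le\sqrt n$. The step therefore applies at every layer. Finally fix the at most $k_L$ coordinates that determine the output. The total number fixed is at most

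$$\sum_\ell\frac{3n}{k_\ell^2}+\sqrt n\le\frac{7n}{\log^2n}.\qquad\square$$

***Proof of Lemma A.6.*** We apply a random restriction at each layer and repair its failures directly. This keeps the decision-tree depth independent of $n$.

Put $s=R^2$, $k=R^3$ and $p=1/(18k)$. Since $R\ge8L\ge8$, we have $p/2\ge R^{-5}$ and $R^{5L+4}\le2^{R^2}$. Together with $2kH\le R^4$, these give

$$2kH2^{-s}\le R^{-5L}\le(p/2)^L.\tag{1}$$

We show by induction that some subcube with at least $(p/2)^\ell n$ free coordinates has the following property. On it, the layer-$\ell$ history at every position is computed by a decision tree of depth at most $1+\ell Hs\le k$. This holds at $\ell=0$.

Assume it for $\ell-1$. Fix a head $h$ and a leaf $\lambda$ of the tree of some position. List the paths of all $n$ trees as conjunctions, ordered by the ranking that $\lambda$ and $h$ determine. Substitute into them the values on the path to $\lambda$, and call the resulting list $F_{\lambda,h}$. On inputs that reach $\lambda$, its first true conjunction identifies the selected history.

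Apply a random restriction with parameter $p$ to the free coordinates. Call $(\lambda,h)$ *bad* if the path to $\lambda$ is consistent with the restriction and the canonical tree of $F_{\lambda,h}$ has depth at least $s$. These two events concern disjoint coordinates, so they are independent. For a path of length $|\lambda|\le k$, the first has probability

$$\left(\frac{1+p}{2}\right)^{|\lambda|}\le2\cdot2^{-|\lambda|}.$$

The second has probability at most $2^{-s}$ by the switching lemma. In each tree $\sum_\lambda2^{-|\lambda|}=1$, so the expected number of bad pairs is at most $2nH2^{-s}$.

Consider the number of free coordinates minus $k$ times the number of bad pairs. By (1), its expectation is at least

$$p(p/2)^{\ell-1}n-(p/2)^Ln\ge(p/2)^\ell n.$$

Choose a restriction that attains this bound. For each bad pair in turn, fix at most $k$ coordinates to satisfy the first conjunction of its list that is not yet falsified. The selection of that pair is then constant.

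At least $(p/2)^\ell n$ coordinates remain free. To compute a new history, follow the old tree to a leaf, and then run the canonical tree of each head that is not bad there. This adds at most $Hs$ to the depth and completes the induction.

After layer $L$, fix the at most $R^3$ coordinates on one path of the tree at the last position. □

***Proof of Lemma A.7.*** We find many inputs on one line whose histories omit the varying position, and show that two of them make the same selections.

Put $P=n^{8Ld^2}$. Let $G$ consist of $nP+1$ equally spaced points of $[-1,1]$, including the endpoints. The final history at the last position mentions at most $(H+1)^L<n$ positions, so on each input it omits one. Hence some position $j$ is omitted on at least a $1/n$ fraction of $G^n$. Some line of $G^n$ in direction $j$ then contains more than $P$ inputs that omit $j$.

On this line only the embedded token $z=\iota(j,v_j)\in\mathbb R^d$ varies. Fix all selections in the layers before layer $\ell$. Every vector entering layer $\ell$ is then an affine function of $z$. The selections of layer $\ell$ are determined by the signs of $M\le Hn\binom n2$ score differences. Each is a polynomial of degree at most two in $z$, and so an affine function of $E=d(d+3)/2\le2d^2$ monomials.

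Let $\sigma(M,E)$ be the largest number of sign vectors of $M$ affine functions on $\mathbb R^E$. The points with a given sign vector form a convex set. A new function splits such a set into at most three parts, and only if its zero hyperplane meets the set. Hence

$$\sigma(M,E)\le\sigma(M-1,E)+2\sigma(M-1,E-1),$$

and induction gives $\sigma(M,E)\le(2M+1)^E$.

Since $H<n$, we have $2M+1\le n^4$. Over all $L$ layers, at most $P$ patterns of selections therefore occur on the line. Two of our inputs share a pattern. Their final histories omit $j$, so these histories coincide, and so do the outputs. Their means differ by at least $2/(n^2P)$. Thus $\epsilon\ge1/(n^2P)$. □

***Proof of Theorem 1.1.*** For bounded $n$, the exact construction and $L\ge1$ give all three parts. Let $n$ be large.

*(i).* If $\Lambda=\log n$, use the exact construction. Otherwise $\log(1/\epsilon)<\log^2n$. Put $u_i=(1+v_i)/2$, with mean $\bar u$, and put $\eta=\epsilon/10$. Let $K$ be the least power of two that is at least $\max\{100/\eta^3,2^{56}\}$. We give a program whose result is within $4\eta$ of $\bar u$.

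Suppose first that $K\le\eta n$, and put $N=\lfloor n/K\rfloor$. The program has four stages.

1. Keep the first $NK$ values. This changes the mean by at most $K/n\le\eta$.
2. Compute the $N$ block means to error $\eta$, by Lemma A.2.
3. Gather the samples of Lemma A.3 from these $N$ numbers. They occupy $NK\le n$ entries. Compute their means to error $\eta$, by Lemma A.2 again.
4. At least $7N/8$ of the results lie in $[\bar u-4\eta,\bar u+4\eta]$. Apply Lemma A.4 to obtain a number in that interval.

In this case $m=2/\epsilon$ and $K=m^{O(1)}$, so the program has length $O(\Lambda)$.

Suppose instead that $K>\eta n$. Then $\log n=O(\log m)$. Let $N=2^{\lceil\log n\rceil}<2n$, and think of the input as extended by $N-n$ copies of $u_0$. Two gathers and a combine produce the $N/2<n$ pair means of this extended list. Apply Lemma A.2 to them as one block, with result $y$. Then $(Ny-(N-n)u_0)/n$ is within $2\eta$ of $\bar u$, and the length is again $O(\Lambda)$.

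Gather the result to every position and apply Lemma A.1. The output coordinate satisfies $|o-\bar u|\le5\eta$. The readout $2o-1$, which is linear because of the constant coordinate, has error at most $\epsilon$.

*(ii).* On a subcube with $F$ free coordinates, the largest and smallest means differ by $2F/n$. If the output is constant there, then $F\le\epsilon n\le n/2$. Lemma A.5 therefore forces $(H+1)^L>(\log n)^{1/5}$, which gives the first term.

Lemma A.6 forces $R^{-5L}\le\epsilon+R^3/n\le R^4/m$, so $m\le R^{9L}$. With $X=L\log(H+1)\ge L$, this gives

$$\log m\le9L(3+\log H+\log L)\le9X(4+\log X).$$

Hence $X=\Omega(\log m/\log\log m)$, which is the second term.

*(iii).* Part (i) gives the upper bound. For the lower bound, $d\ge H$ implies $Ld^2\ge L\log(H+1)$. If $(H+1)^L\ge n$, the cost is at least $\log n\ge\Lambda$. Otherwise Lemma A.7 gives $Ld^2\ge\log(1/\epsilon)/(10\log n)$, and part (ii) supplies the other two terms. □

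***Proof of Corollary 4.1.*** Encode the bits as $\pm1$. The two cases have mean at least $1/3$ and at most $-1/3$, so Theorem 1.1(i) with $\epsilon=1/4$ separates them by sign. A subcube with $o(n)$ fixed coordinates contains strings of both kinds, so Lemma A.5 gives the lower bound. □

***Proof of Corollary 4.2.*** We first write the softmax model as a continuous function of a measure. A layer sends a token $x$ to $G(x,\mu)$, where $\mu$ is the empirical measure of the tokens. The map $G$ is built from continuous token-wise maps and the ratios

$$\frac{\int e^{\langle W_Qx,W_Ky\rangle}W_Vy\,d\mu(y)}{\int e^{\langle W_Qx,W_Ky\rangle}\,d\mu(y)}.$$

On a compact set of tokens, $G$ is jointly continuous for the weak topology on probability measures. Its image is compact, and the pushforward of $\mu$ under $G(\cdot,\mu)$ is continuous in $\mu$. By induction on the layers, the output at position $i$ is $F(x_i,\mu)$ for one continuous $F$ that does not depend on $n$. Its domain is compact, so $F$ is uniformly continuous when measures carry the Wasserstein distance.

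*The upper bound.* Divide $[0,1]^D$ into $b^D$ equal closed cubes. Assign each token to a cube that contains it, by rounding each coordinate of $bx_i-1/2$. For each cube in turn, compute its indicator array by a lookup, estimate its frequency to error $\delta$ by the program of Theorem 1.1(i), and round the estimate to a multiple of $\delta$.

Accumulate these rounded frequencies as the digits of one integer. Gather that integer to every position, and append the index of the position's own cube. For fixed $b$ and $\delta$ this code is bounded independently of $n$. Computing it takes $O(\log\log n)$ instructions and $D+O(1)$ arrays.

Take $b$ large, and then $\delta$ small compared with $b^{-D}$. Any two pairs $(x,\mu)$ that can produce the same code are then so close that their values of $F$ differ by at most $\epsilon/4$. Fix one such pair for each code. A lookup and a rescaling return its value of $(1+F)/2$ to error $\epsilon/8$. Apply Lemma A.1 with $\eta=\epsilon/8$, and read out $2o-1$. The total error is at most $3\epsilon/4$.

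*The lower bound.* If the model uses its context, then $\Delta=|F(x,\mu)-F(x,\nu)|>0$ for some $x,\mu,\nu$. Choose sequences $a$ and $a'$ of each length $n$, both ending in $x$, whose empirical measures tend to $\mu$ and $\nu$. Let the bit at position $j$ choose between $a_j$ and $a'_j$. This turns any hard-attention approximation into a model on $\{-1,1\}^n$.

Suppose that $2^L\le(\log n)^{1/5}$ for infinitely many $n$. Lemma A.5 gives two inputs with equal outputs at the last position, which differ from $a$ and $a'$ respectively in $o(n)$ positions. Their targets tend to $F(x,\mu)$ and $F(x,\nu)$. This is impossible when $\epsilon<\Delta/2$. □

## C SCOPE, ATTRIBUTION AND DISCUSSION

**Remark C.1 (Ties).** Anonymous (2027) permits any tie-breaking rule that depends on the tied set and the query position. Such a rule can do the counting itself, since scoring each position by its bit hands the rule the whole set of ones. Lemmas A.5 and A.6, and the lower bounds drawn from them, therefore assume a fixed order. The construction and Lemma A.7 hold for every such rule.

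**Remark C.2 (What is borrowed).** The sources of the ingredients are as follows.

- Taking a median of sample means is a standard design (Bellare et al., 1993), and Lemma A.3 is the usual existence argument for samplers.
- The random formula in Lemma A.4 is Ajtai's (1983) approximate-majority construction, with minima and maxima as gates. Spending a growing surplus of processors is standard in parallel algorithms, including approximate summation (Goldberg & Zwick, 1995).
- The column counters in Lemma A.2 follow Dadda (1965).
- Table lookup by attention is a known device (see Yang et al., 2024). Digit extraction and layer-by-layer sign counting come from VC-dimension arguments (Bartlett et al., 1998). Related nearest-integer retrieval by attention appears in Yang et al. (2026).
- Histories are the normal form of Hao et al. (2022). Lemma A.5 adapts the restrictions of Hahn (2020), Chaudhuri (1993), and Chaudhuri and Radhakrishnan (1996). Lemma A.6 follows Beame and Håstad (1989) in applying switching to the states of a parallel computation.
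- The measure formulation of softmax attention is used by Furuya et al. (2025), among others.

The contribution here is the constant-width construction at every accuracy, the matching cost curve, and its consequence for softmax models.

**Remark C.3 (What is not proved).** The construction depends on the length, its wiring comes from the probabilistic method, and its constants are large. It uses the exact arithmetic of the model, with a tape coordinate of $O(\Lambda\log n)$ bits. We prove it for the bidirectional mask only.

The theorem determines the cost in every regime, but it does not determine depth alone in two of them. One is error below $n^{-\log n/\log\log n}$ at unrestricted width. The other is a growing number of heads. In particular, we do not know whether polylogarithmically many heads can approximate the mean at constant depth.
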